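# Sharp Momentum Conditions and Optimal Complexity for Strongly Convex Optimization over the Fixed Point Set of a Nonexpansive Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract** Iiduka's three-term conjugate gradient algorithm minimizes a $c$-strongly convex function with Lipschitz gradient over the fixed point set of a nonexpansive mapping on a Hilbert space. His convergence theorem requires a bounded fixed point set and vanishing momentum parameters, and it gives no rate. This paper improves it in two ways. First, with diminishing, nonsummable step sizes and asymptotically negligible third terms, we prove strong convergence without boundedness, up to thresholds on the fixed point momentum that cannot be enlarged. When the relaxation parameter is below one, neither momentum has to vanish. Second, we choose the third term so that the algorithm converges strongly with explicit, accelerated bounds on the fixed point residual and the excess objective value. We also prove a matching lower bound for deterministic methods in infinite dimensions. If $G$ bounds the gradient on the optimal sublevel set and the initial distance is at most a fixed $D\ge G/c$, the best worst-case error after $n$ evaluations of the mapping is $(1+o(1))\,G\ln n/(2cn)$. Here the error is the larger of the residual and the excess value divided by $G$.

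**Keywords** convex optimization · fixed point set · nonexpansive mapping · three-term conjugate gradient method · rate of convergence · oracle complexity

**Mathematics Subject Classification** 47H09 · 65K05 · 90C25 · 90C60

## 1 Introduction

Let $H$ be a real Hilbert space, let $N\colon H\to H$ be nonexpansive with $\mathrm{Fix}(N)\neq\emptyset$, and let $f$ be $c$-strongly convex with an $L$-Lipschitz gradient. We study the problem

$$\text{minimize } f(x)\ \text{ subject to } x\in \mathrm{Fix}(N). \tag{1}$$

We write $x^\star$ for its solution, $f^\star:=f(x^\star)$, and $\kappa:=L/c$. This formulation is useful when the constraint set is accessible only through $N$, for example when it is the solution set of another problem.

The basic method for Problem (1) is the hybrid steepest descent method (HSDM) [18,19],
$$x_{n+1}:=N(x_n-s_n\nabla f(x_n)).$$
Conjugate gradient and three-term versions were given in [9] and [7]. Iiduka [8] added a second three-term direction, which acts on $N$, and obtained the method recalled below as Algorithm 3.1. His main result [8, Theorem 3.1] is its strong convergence under these assumptions:

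- The iterates are projected onto a bounded closed convex set containing $\mathrm{Fix}(N)$.
- The steps are $s_n=\mu\alpha_n$, with $\mu<2c/L^2$, $\alpha_n\in(0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\sum|\alpha_{n+1}-\alpha_n|<\infty$.
- The momentum parameters satisfy $\beta_n^{(i)}\le\alpha_n^2$ and $\delta_n^{(i)}\to0$, and the vectors in the third terms are bounded.

The theorem does not say how much momentum the method tolerates. Moreover, [8, Section 5] leaves open its rate of convergence and whether it provably accelerates anything.

Several later results bear on these questions. Cortild and Peypouquet [4] proved weak convergence of inertial Krasnosel'skiĭ–Mann iterations with nondecreasing momentum and no objective function. Sabach and Shtern [13] obtained the residual rate $O(1/n)$ for a viscosity method for Problem (1), without a rate for $f$. For variational inequality constraints and a strongly monotone upper level, Samadi and Yousefian [14] obtained rates of order $1/n$ or better, up to logarithms, for gap functions at averaged iterates. Recent diagonal methods [3,6] have last-iterate residual rates. In [6], which needs a geometric summability condition, the residual is $O(n^{-\delta})$ and the outer gap of the averages is $O(n^{-(1-\delta)})$, where $0<\delta<1$. The optimal rate for finding a fixed point alone is of order $1/n$ [12]. We know of no earlier lower bound that separates Problem (1) from that task.

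This paper makes two contributions.

1. Theorem 3.1 contains [8, Theorem 3.1] and needs neither a bounded set nor a bound on $\mu$. For a relaxation parameter $\gamma<1$, it allows arbitrary nonnegative momenta with $\limsup\delta_n^{(1)}<1$ and $\bar\beta:=\limsup\beta_n^{(1)}<1$, provided $\gamma(1+\bar\beta)<(1-\bar\beta)^2$. For $\gamma=1$, it keeps Iiduka's conditions on $\delta_n^{(1)}$ and on the variation of the steps, and allows $\limsup\beta^{(1)}_n/s_n<8c/9$. Neither threshold on $\beta_n^{(1)}$ can be enlarged.

2. Theorem 4.1 gives strong convergence and explicit rates for a particular choice of the third term, with steps as long as $1/\sqrt{2cL}$. Theorems 4.2 and 4.3 show that, with steps tuned to the target accuracy, this method is asymptotically optimal among deterministic methods in infinite dimensions, including the leading constant. The optimal worst-case rate for feasibility and optimality together is of order $\ln n/n$, so the logarithm cannot be removed.

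Section 2 collects preliminaries. Section 3 treats the momentum conditions, Section 4 treats rates and complexity, and Section 5 lists the remaining questions.

## 2 Mathematical Preliminaries

### 2.1 Convexity and nonexpansivity

We use the following standard facts [2,11]. For $p\in\mathrm{Fix}(N)$ and $x\in H$,

$$\langle x-N(x),x-p\rangle\ge\tfrac12\|x-N(x)\|^2. \tag{2}$$

If $\xi_k$ converges weakly to $\xi$ and $\|\xi_k-N(\xi_k)\|\to0$, then $\xi\in\mathrm{Fix}(N)$. The projection $P_K$ onto a closed convex set is firmly nonexpansive, and $\langle x-P_K(x),p-P_K(x)\rangle\le0$ for $p\in K$. A convex function $g$ with an $L$-Lipschitz gradient satisfies

$$\tfrac1{2L}\|\nabla g(x)-\nabla g(y)\|^2\le g(x)-g(y)-\langle\nabla g(y),x-y\rangle\le\tfrac L2\|x-y\|^2. \tag{3}$$

If also $g\ge0$, then $\|\nabla g\|^2\le 2Lg$.

**Lemma 2.1** *Let $t_n\in[0,1]$ with $\sum t_n=\infty$, let $\xi_n\to0$, let $\zeta_n\ge0$ be summable, and let $M_n\ge1$ be nondecreasing. If real numbers $V_n$ satisfy*
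$$V_{n+1}\le(1-t_n)V_n+(t_n\xi_n+\zeta_n)M_n^2$$
*for large $n$, then $\limsup V_n/M_n^2\le0$.*

For $M_n\equiv1$ and $V_n\ge0$, this is [17, Lemma 2.5]. The general case follows by applying that result to $\max\{V_n,0\}/M_n^2$.

**Lemma 2.2** ([19, Theorem 2.15, Remark 2.17(a)]) *Let $T$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. Let $s_n>0$ satisfy $s_n\to0$, $\sum s_n=\infty$, and $\sum|s_{n+1}-s_n|<\infty$. Then $\bar x_{n+1}:=T(\bar x_n-s_n\nabla f(\bar x_n))$ converges strongly to the minimizer of $f$ over $\mathrm{Fix}(T)$.*

The upper bound on the steps in [19] holds here after finitely many iterations.

### 2.2 Approximate solutions

**Lemma 2.3** (i) *For each $\epsilon>0$ there is $C_\epsilon$ such that, for all $x\in H$,*
$$\langle\nabla f(x^\star),x^\star-x\rangle\le\epsilon(1+\|x-x^\star\|^2)+C_\epsilon\|x-N(x)\|^2 .$$
(ii) *If $\limsup f(\xi_k)\le f^\star$ and $\|\xi_k-N(\xi_k)\|\to0$, then $\xi_k\to x^\star$ strongly.*

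*Proof* (i) Suppose that, for each $k$, some $\xi_k$ violates the inequality with $C_\epsilon=k$. Then $(\xi_k)$ is bounded and $\|\xi_k-N(\xi_k)\|\to0$. A weak cluster point $\xi$ lies in $\mathrm{Fix}(N)$ and satisfies $\langle\nabla f(x^\star),x^\star-\xi\rangle\ge\epsilon$. This contradicts the optimality of $x^\star$.

(ii) Strong convexity and (i) give
$$(c/2-\epsilon)\|\xi_k-x^\star\|^2\le f(\xi_k)-f^\star+\epsilon+C_\epsilon\|\xi_k-N(\xi_k)\|^2.$$
Let $k\to\infty$ and then $\epsilon\to0$. □

## 3 Optimization over the Fixed Point Set

Throughout this section, $K$ is a closed convex set containing $\mathrm{Fix}(N)$. It may be all of $H$.

### 3.1 The algorithm and its convergence

**Algorithm 3.1** ([8], with $s_n=\mu\alpha_n$)

*Step 0.* Choose $\gamma\in(0,1]$, $s_n>0$, $\beta_n^{(i)},\delta_n^{(i)}\ge0$ $(i=1,2)$, and $x_0,d_0^f,d_0^N\in H$.

*Step 1.* With some $w_n\in H$, set
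$$y_n:=P_K(x_n+s_nd_n^f),\qquad d_{n+1}^N:=N(y_n)-y_n+\beta_n^{(1)}d_n^N+\beta_n^{(2)}w_n.$$

*Step 2.* With some $z_n\in H$, set
$$x_{n+1}:=P_K(y_n+\gamma d_{n+1}^N),\qquad d_{n+1}^f:=-\nabla f(x_{n+1})+\delta_n^{(1)}d_n^f-\delta_n^{(2)}z_n.$$
Increase $n$ by one and return to Step 1.

**Theorem 3.1** *Suppose that $s_n\to0$, $\sum s_n=\infty$, and*
$$\beta_n^{(2)}\|w_n\|=o(s_n)(1+\|y_n\|),\qquad \delta_n^{(2)}\|z_n\|=o(1)(1+\|x_{n+1}\|).$$
*Suppose also that one of the following holds:*

(a) *$\bar\beta:=\limsup\beta_n^{(1)}<1$, $\ \gamma(1+\bar\beta)<(1-\bar\beta)^2$, and $\limsup\delta_n^{(1)}<1$;*

(b) *$\gamma=1$, $\ \limsup\beta_n^{(1)}/s_n<8c/9$, $\ \delta_n^{(1)}\to0$, and $\sum|s_{n+1}-s_n|<\infty$.*

*Then $(x_n)$ converges strongly to $x^\star$.*

The hypotheses of [8, Theorem 3.1] imply (a) with $\bar\beta=0$ when $\gamma<1$, and they imply (b) when $\gamma=1$.

The parameters may depend on the iterates. Thus, under (a), $\delta_n^{(1)}$ can be the Fletcher–Reeves, Polak–Ribière–Polyak, Hestenes–Stiefel, or Dai–Yuan value, truncated to $[0,\delta]$ for any $\delta<1$. Case (a) also needs no condition on the variation of $(s_n)$, as in Suzuki's theorem [15] for Halpern's iteration with an averaged mapping.

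For constant momentum, the inequality for $\gamma$ in (a) is, after a change of parameters, the heavy-ball condition of [4, Section 3.1]. Its sharpness was tested numerically there, using rotations. Here the momentum need not be monotone, the projection and the second direction are present, and the conclusion is strong convergence to $x^\star$.

### 3.2 Sharpness of the thresholds

**Proposition 3.1** *Let $H=K=\mathbb C$, regarded as $\mathbb R^2$. Let $f(x)=c|x|^2/2$, $d_0^f=-\nabla f(x_0)$, and $\beta_n^{(2)}=\delta_n^{(1)}=\delta_n^{(2)}=0$. Assume one of the following:*

(a) *$\beta_n^{(1)}=\beta\in(0,1)$ and $\gamma(1+\beta)>(1-\beta)^2$;*

(b) *$\gamma=1$ and $\beta_n^{(1)}=\omega s_n$ with $\omega>8c/9$.*

*Then there are a rotation $N$ and $\bar s>0$ such that, for every nonincreasing $(s_n)\subset(0,\bar s]$, the iterates fail to converge to $x^\star=0$ for some $x_0,d_0^N$.*

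*Proof* Let $N(x):=e^{i\phi}x$. The pair $(x_n,\gamma d_n^N)$ is multiplied at step $n$ by a matrix $B(s_n)$ that depends smoothly on $s_n$. Writing $\beta$ for $\beta^{(1)}_n$ in both cases, we have
$$\operatorname{tr}B(s)=(1-cs)\bigl(1+\gamma(e^{i\phi}-1)\bigr)+\beta,\qquad \det B(s)=(1-cs)\beta .$$

In case (a), take $s=0$ and write the eigenvalue near $1$ as $e^\zeta$. Expanding $e^\zeta+\beta e^{-\zeta}=1+\beta+\gamma(e^{i\phi}-1)$ gives
$$(1-\beta)\operatorname{Re}\zeta=\frac{\gamma\phi^2}{2}\left(\frac{\gamma(1+\beta)}{(1-\beta)^2}-1\right)+O(\phi^3),$$
which is positive for small $\phi>0$.

In case (b), take $\cos\phi=1/4$. The eigenvalue near $e^{i\phi}$ has modulus
$$1+s\bigl(\omega(\cos\phi-\cos2\phi)-c\bigr)+O(s^2)=1+s(9\omega/8-c)+O(s^2).$$

In both cases, $B(s)=T(s)\operatorname{diag}(\lambda_1(s),\lambda_2(s))T(s)^{-1}$ near $s=0$, with $T$ smooth and $|\lambda_1(s)|\ge1>|\lambda_2(s)|$ for small $s>0$. Write $T(s_{k+1})^{-1}T(s_k)=I+E_k$ and $\Delta_k:=\operatorname{diag}(1,\lambda_2(s_k)/\lambda_1(s_k))$. Since $(s_k)$ is monotone, $\sum\|E_k\|=O(\bar s)$. For small $\bar s$,
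$$\Bigl\|\prod_{k\le n}(I+E_k)\Delta_k-\prod_{k\le n}\Delta_k\Bigr\|\le e^{\sum\|E_k\|}-1\le\tfrac12,\qquad \Bigl\|\prod_{k\le n}\Delta_k\Bigr\|=1.$$
Hence $\|B(s_n)\cdots B(s_0)\|$ stays away from zero, and some orbit $(x_n,\gamma d_n^N)$ does not tend to zero. Since $\gamma d_{n+1}^N=x_{n+1}-(1-cs_n)x_n$, neither does $(x_n)$. □

### 3.3 Proof of Theorem 3.1

Translate so that $x^\star=0$. Abbreviate
$$\beta_n:=\beta_n^{(1)},\quad\delta_n:=\delta_n^{(1)},\quad d_n:=d_n^f,\quad v_n:=\gamma d_n^N,\quad b_n:=y_n-N(y_n).$$
After discarding finitely many terms, we may assume that $x_n\in K$, $\beta_n\le\beta$, and $\delta_n\le\delta$, where $\beta,\delta\in(0,1)$. In case (a) we choose $\beta$ so that $\gamma(1+\beta)<(1-\beta)^2$. In case (b) we may assume $\beta_n\le\omega s_n$ with $\omega<8c/9$.

All errors are measured against $M_n:=1+\max_{k\le n}\|x_k\|$.

**Lemma 3.1** *The quantities $\|d_n\|$, $\|y_n\|$, $\|v_{n+1}\|$, and $M_{n+1}$ are $O(M_n)$. Moreover,*
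$$\|y_n-x_n\|=O(s_nM_n),\qquad v_{n+1}=\beta_nv_n-\gamma b_n+o(s_nM_n).$$

*Proof* We have $\|d_{n+1}\|\le\delta\|d_n\|+O(M_{n+1})$, and $M_n$ is nondecreasing, so $\|d_n\|=O(M_n)$. Next, $\|y_n-x_n\|\le s_n\|d_n\|$ and $\|b_n\|\le2\|y_n\|=O(M_n)$. This gives the formula for $v_{n+1}$ and the bound $\|v_{n+1}\|\le\beta\|v_n\|+O(M_n)$. Finally, $\|x_{n+1}-y_n\|\le\|v_{n+1}\|$. □

For case (a) we use the weights $Q_n:=\sum_{k\ge n}\beta_n\cdots\beta_k$, of the kind employed by Attouch and Cabot [1]. They satisfy $Q_n=\beta_n(1+Q_{n+1})$ and $0\le Q_n\le\beta/(1-\beta)$. Put
$$m:=\frac{1-\beta}{\gamma},\qquad \nu:=m-\frac{1+\beta}{1-\beta}>0,\qquad \Phi_n(x,v):=\|x\|^2+2Q_n\langle x,v\rangle+mQ_n\|v\|^2 .$$
Then $1+2Q_n\le m-\nu$. In particular, $\Phi_n(x,v)\ge(1-Q_n/m)\|x\|^2\ge\|x\|^2/2$.

**Lemma 3.2** *In case (a),*
$$\Phi_{n+1}(x_{n+1},v_{n+1})\le\Phi_n(y_n,v_n)-\nu\|v_{n+1}\|^2+o(s_n)M_n^2.$$

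*Proof* Let $v:=\beta_nv_n-\gamma b_n$ and $P:=1+Q_{n+1}$. Convexity of the squared norm gives
$$\|v\|^2\le\frac{\beta_n^2}{\beta}\|v_n\|^2+\frac{\gamma^2}{1-\beta}\|b_n\|^2,\qquad\text{so}\qquad mP\|v\|^2\le mQ_n\|v_n\|^2+\gamma P\|b_n\|^2.$$
Combining this with (2), we get
$$\begin{aligned}\Phi_{n+1}(y_n+v,v)&=\|y_n\|^2+2P\langle y_n,v\rangle+(1+2Q_{n+1}+mQ_{n+1})\|v\|^2\\&\le\|y_n\|^2+2Q_n\langle y_n,v_n\rangle-\gamma P\|b_n\|^2+(mP-\nu)\|v\|^2\\&\le\Phi_n(y_n,v_n)-\nu\|v\|^2.\end{aligned}$$
By Lemma 3.1, replacing $v$ with $v_{n+1}$ costs $o(s_n)M_n^2$.

It remains to check that the projection does not increase $\Phi_{n+1}$. Since $0\in K$, we have $\|x_{n+1}\|\le\|y_n+v_{n+1}\|$. Since $y_n\in K$, the vector $e:=y_n+v_{n+1}-x_{n+1}$ satisfies
$$\langle e,v_{n+1}\rangle=\|e\|^2+\langle e,x_{n+1}-y_n\rangle\ge0.$$
Therefore $\Phi_{n+1}(x_{n+1},v_{n+1})\le\Phi_{n+1}(y_n+v_{n+1},v_{n+1})$. □

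**Lemma 3.3** *In case (a), $\|x_n\|=o(M_n)$.*

*Proof* Let $\lambda_0:=1$ and $\lambda_{n+1}:=1+\delta_n\lambda_n$, so that $1\le\lambda_n\le1/(1-\delta)$. The vectors $r_n:=d_n+\lambda_n\nabla f(x_n)$ satisfy
$$r_{n+1}=\delta_nr_n+\delta_n\lambda_n\bigl(\nabla f(x_{n+1})-\nabla f(x_n)\bigr)-\delta_n^{(2)}z_n .$$
Since $\|x_{n+1}-x_n\|\le\|v_{n+1}\|+o(M_n)$, we obtain $\|r_n\|\le t_n+o(M_n)$, where
$$t_0:=0,\qquad t_{n+1}:=\delta t_n+\frac{L}{1-\delta}\|v_{n+1}\|.$$
By convexity, $t_{n+1}^2\le\delta t_n^2+L^2(1-\delta)^{-3}\|v_{n+1}\|^2$. Also, $\|y_n\|\le\|x_n+s_nd_n\|$ and Lemma 3.1 give
$$\Phi_n(y_n,v_n)\le\Phi_n(x_n,v_n)-2s_n\lambda_n\langle\nabla f(x_n),x_n\rangle+O(s_nM_n)(\|v_n\|+t_n)+o(s_n)M_n^2 .$$

Define
$$V_n:=\Phi_n(x_n,v_n)+\frac\nu3\|v_n\|^2+\frac{\nu(1-\delta)^3}{3L^2}t_n^2,\qquad W_n:=\|v_n\|^2+\|v_{n+1}\|^2+t_n^2 .$$
Lemma 3.2, Young's inequality, and the strong monotonicity of $\nabla f$ yield $\nu_1>0$ such that
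$$V_{n+1}\le V_n-2\nu_1W_n-2cs_n\|x_n\|^2-2s_n\lambda_n\langle\nabla f(0),x_n\rangle+o(s_n)M_n^2. \tag{4}$$

By Lemma 3.1, $\|x_n-N(x_n)\|\le(\|v_n\|+\|v_{n+1}\|)/\gamma+o(M_n)$. Hence Lemma 2.3(i) gives, for every $\epsilon>0$,
$$-\langle\nabla f(0),x_n\rangle\le\epsilon M_n^2+C'_\epsilon W_n+o(M_n^2).$$
Since $s_n\to0$ and $\epsilon$ is arbitrary, the inner product term in (4) is at most $\nu_1W_n+o(s_n)M_n^2$.

Finally, $V_n\le C(\|x_n\|^2+W_n)$ for some constant $C$. For large $n$, it follows that
$$V_{n+1}\le(1-2cs_n/C)V_n+o(s_n)M_n^2.$$
Lemma 2.1 and $V_n\ge\|x_n\|^2/2$ finish the proof. □

**Lemma 3.4** *In case (b), $\|x_n\|=o(M_n)$.*

*Proof* We compare with the sequence
$$\bar y_n:=P_K(\bar x_n-s_n\nabla f(\bar x_n)),\qquad\bar x_{n+1}:=P_K(N(\bar y_n)).$$
This is HSDM for $T:=P_KNP_K$. If $x=T(x)$, then $x=P_K(N(x))$, so $\|x\|^2+\|N(x)-x\|^2\le\|N(x)\|^2\le\|x\|^2$. Thus $\mathrm{Fix}(T)=\mathrm{Fix}(N)$. By Lemma 2.2, $\bar x_n$, $\bar y_n$, and $N(\bar y_n)$ tend to $0$.

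Put
$$X_n:=x_n-\bar x_n,\quad a_n:=\|X_n\|^2,\quad U_n:=y_n+v_{n+1}-N(\bar y_n),\quad p_n:=\|U_n-X_{n+1}\|.$$
We have $d_n=-\nabla f(x_n)+o(M_n)$ and $U_n=N(y_n)-N(\bar y_n)+\beta_nv_n+o(s_nM_n)$. Strong monotonicity, nonexpansivity of $N$, and firm nonexpansivity of $P_K$ give, in turn,
$$\begin{aligned}\|y_n-\bar y_n\|^2&\le(1-2cs_n)a_n+o(s_n)M_n^2,\\ \|U_n\|^2&\le\|y_n-\bar y_n\|^2+2\beta_n\langle U_n,v_n\rangle+o(s_n)M_n^2,\\ a_{n+1}&\le\|U_n\|^2-p_n^2 .\end{aligned}$$
In particular, $a_{n+1}\le a_n+o(M_n^2)$. Since $v_n=U_{n-1}-X_{n-1}+o(M_n)$, we also have
$$\langle U_n,v_n\rangle\le\langle X_{n+1},X_n-X_{n-1}\rangle+O(M_n)(p_n+p_{n-1})+o(M_n^2).$$
Young's inequality now gives
$$a_{n+1}+\tfrac12p_n^2\le(1-2cs_n)a_n+\tfrac14p_{n-1}^2+2\beta_n\langle X_{n+1},X_n-X_{n-1}\rangle+o(s_n)M_n^2. \tag{5}$$

The constant $8/9$ comes from the identity
$$\begin{aligned}2\langle X_{n+1},X_n-X_{n-1}\rangle={}&a_{n+1}+\tfrac14a_n+a_{n-1}+\langle X_n,X_{n+1}-X_{n-1}\rangle\\&-\|X_{n+1}-\tfrac12X_n+X_{n-1}\|^2.\end{aligned}$$
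Its right side is at most $\Gamma_n+o(M_n^2)$, where
$$\Gamma_n:=\tfrac94a_{n-1}+\langle X_n,X_{n+1}-X_{n-1}\rangle\ge\tfrac14a_{n-1}-o(M_n^2).$$
Because $0\le\beta_n\le\omega s_n$, the inner product term in (5) is at most $\omega s_n\Gamma_n+o(s_n)M_n^2$.

Let $\psi_n:=\frac94a_{n-1}-\langle X_n,X_{n-1}\rangle=O(M_n^2)$. Then $\Gamma_n=\frac94a_n+\psi_n-\psi_{n+1}$. With
$$V_n:=a_n+\tfrac12p_{n-1}^2+\omega s_n\psi_n,\qquad \nu_2:=2c-\tfrac94\omega>0,$$
Inequality (5) becomes, for large $n$,
$$V_{n+1}\le(1-\nu_2s_n)V_n+\bigl(o(s_n)+O(|s_{n+1}-s_n|)\bigr)M_n^2 .$$
Lemma 2.1 gives $a_n=o(M_n^2)$, and $\bar x_n\to0$ gives the claim. □

*Proof of Theorem 3.1* If $(M_n)$ were unbounded, then $M_n=1+\|x_n\|$ would hold along a subsequence on which $M_n\to\infty$. This contradicts Lemma 3.3 or Lemma 3.4. Hence $(M_n)$ is bounded, and $\|x_n\|=o(M_n)$ means that $x_n\to0=x^\star$. □

## 4 Rate of Convergence and Optimal Complexity

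The bounds in this section involve the constant
$$G_\star:=\sup\{\|\nabla f(x)\|\colon f(x)\le f^\star\}.$$
It satisfies $\|\nabla f(x^\star)\|\le G_\star\le\sqrt{\kappa}\,\|\nabla f(x^\star)\|$, because $G_\star^2\le2L(f^\star-\min f)\le\kappa\|\nabla f(x^\star)\|^2$.

### 4.1 An accelerated choice of the third term

**Algorithm 4.1**

*Step 0.* Choose $y_0\in H$ and set $d_0:=-\nabla f(y_0)$.

*Step 1.* With $s:=s_{n+1}$, let
$$\rho:=\frac1{1+cs},\qquad\theta:=\frac{2cs}{1+2cs(1+cs)},$$
and compute
$$x_{n+1}:=N(y_n),\qquad u_{n+1}:=y_n+\rho\,(x_{n+1}+sd_n-y_n).$$

*Step 2.* Compute
$$d_{n+1}:=-\theta\nabla f(u_{n+1})+(1-\theta)d_n-(1-\theta)c\,(u_{n+1}-y_n),\qquad y_{n+1}:=x_{n+1}+sd_{n+1}.$$
Increase $n$ by one and return to Step 1.

This is Algorithm 3.1 with $K=H$, $\gamma=1$, $\beta_n^{(i)}=0$, $\delta_n^{(1)}=1-\theta$, $\delta_n^{(2)}=1$, and
$$z_n=\theta\nabla f(u_{n+1})-\nabla f(x_{n+1})+(1-\theta)c(u_{n+1}-y_n).$$
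The third term moves the gradient evaluation to a look-ahead point, as in Nesterov's method [11]. Each iteration evaluates $N$ once and $\nabla f$ once. As the steps shrink, $\delta_n^{(1)}\to1$, so neither Theorem 3.1 nor [8] covers this choice.

We keep the step constant in stages, a familiar device in regularization methods (see, e.g., [5]). Given $\sigma_j>0$ and integers $k_j\ge1$, put $n_{-1}:=0$, $n_j:=n_{j-1}+k_j$, and $s_n:=\sigma_j$ for $n_{j-1}<n\le n_j$.

**Theorem 4.1** *Suppose that, for all $j\ge 0$,*
$$\sigma_0\le\frac1{\sqrt{2cL}},\qquad\frac{\sigma_j}2\le\sigma_{j+1}\le\sigma_j,\qquad\pi_j:=(1+c\sigma_j)^{-k_j}\le\frac1{8\sqrt\kappa}.$$
*Let $A:=\max\{2G_\star,\|\nabla f(y_0)+(y_0-N(y_0))/\sigma_0\|\}$.*

(i) *For $n=n_{j-1}+k$ with $0\le k\le k_j$, and $R:=A(1+c\sigma_j)^{-k}$,*
$$f(y_n)-f^\star\le\frac{R^2}{2c},\qquad\|y_n-N(y_n)\|\le\sigma_j\bigl(G_\star+3\sqrt\kappa\,R\bigr).$$

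(ii) *If $\sigma_j\to0$ and $\pi_j\to0$, then $(y_n)$ and $(x_n)$ converge strongly to $x^\star$.*

The following schedule needs only $c$ and $L$.

**Corollary 4.1** *Let $\sigma_j:=2^{-j}/\sqrt{2cL}$, and let $k_j$ be the least integer with $\pi_j\le c\sigma_j/8$. Then $y_n\to x^\star$ strongly. For $n_j\le n<n_{j+1}$ with $j\ge0$, the point $\hat y_n:=y_{n_j}$ satisfies*
$$\|\hat y_n-N(\hat y_n)\|\le\frac{12A}{c}\,\frac{\ln(16n)}{n},\qquad f(\hat y_n)-f^\star\le\frac{2A^2}{c}\left(\frac{\ln(16n)}n\right)^2 .$$
*If $\nabla f(x^\star)\ne0$, then $f(\hat y_n)<f^\star$ for all large $n$.*

These bounds need no averaging and no error bound for $N$.

### 4.2 Lower bound and optimal complexity

A *deterministic method* chooses each query to $N$, and its final output, as an arbitrary function of the earlier answers. In the lower bound it may know $f$ completely.

**Theorem 4.2** *Let $c,G,a>0$ and $n\ge0$ satisfy $Q:=(1+a)^{-2(n+1)}>2a$. Let $\dim H\ge2n+2$ and $f:=c\|\cdot\|^2/2$. For every deterministic method that evaluates $N$ at most $n$ times, there is a nonexpansive $N\colon H\to H$ with $\|x^\star\|\le G/c$ for which the output $y$ satisfies*
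$$\|y-N(y)\|\ge\frac{aG}c\qquad\text{or}\qquad f(y)-f^\star>\frac{G^2}{2c}\,(Q-2a).$$

Now let $H$ be infinite-dimensional. Fix $0<c\le L$, $G>0$, and $D\ge G/c$. Consider all instances of Problem (1) with $G_\star\le G$ and with a given starting point such that $\|y_0-x^\star\|\le D$. Let $\mathcal N(\epsilon)$ be the least number of evaluations of $N$ with which some deterministic method returns, on every such instance, a point $y$ with
$$\|y-N(y)\|\le\epsilon,\qquad f(y)-f^\star\le G\epsilon. \tag{6}$$

**Theorem 4.3** *There is an absolute constant $C$ such that, whenever $\Lambda:=G/(c\epsilon)\ge\sqrt{2\kappa}$,*
$$\frac\Lambda2\ln\Lambda-\Lambda\ln2-1\ \le\ \mathcal N(\epsilon)\ \le\ \frac\Lambda2\ln\Lambda+C\Lambda\ln\frac{2LD}{G}.$$
*Algorithm 4.1, with steps depending on $\epsilon$, achieves the upper bound. Consequently, for fixed $c,L,G,D$, the best accuracy in (6) that can be guaranteed with $n$ evaluations is*
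$$(1+o(1))\,\frac{G\ln n}{2cn}.$$

Thus the $O(1/n)$ residual rate of [13] cannot be accompanied, uniformly over this class, by an $O(1/n)$ bound on $f(y)-f^\star$.

The theorem also quantifies the acceleration. Let $D=G/c$. Algorithm 4.1 then needs $O(\Lambda\ln\Lambda)$ iterations, uniformly for $\kappa\le\Lambda^2/2$. For comparison, take $\kappa\ge4$, $N=I$, $f(\xi)=(c\xi_1^2+L\xi_2^2)/2$, and the starting point $(D,0)$. HSDM with steps at most $2/L$ keeps $\xi_1\ge D(1-2/\kappa)^n$, so it needs at least $(\kappa/8)\ln(\Lambda/2)$ iterations. At $\Lambda=\sqrt{2\kappa}$, the count falls from order $\kappa\ln\kappa$ to order $\sqrt\kappa\ln\kappa$.

### 4.3 Proofs of Theorem 4.1 and Corollary 4.1

Let $h:=f-c\|\cdot\|^2/2$, which is convex with an $L$-Lipschitz gradient. Put
$$p_n:=-d_n-cy_n,\qquad b_n:=y_n-N(y_n),\qquad\eta:=\theta/\rho\in(0,1).$$
Then $p_0=\nabla h(y_0)$, and Algorithm 4.1 takes the form
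$$u_{n+1}=\rho(x_{n+1}-sp_n),\qquad p_{n+1}=(1-\eta)p_n+\eta\nabla h(u_{n+1}),\qquad y_{n+1}=\rho(x_{n+1}-sp_{n+1}). \tag{7}$$
The first and third formulas follow by substitution. For the second, Step 2 gives $d_{n+1}=-cu_{n+1}-p_n-\theta(\nabla h(u_{n+1})-p_n)$, while the other two formulas give $d_{n+1}=-cu_{n+1}-p_n-\rho(p_{n+1}-p_n)$.

Following the idea of Nesterov's estimate sequences [11], we average tangents. Let $\ell_0$ be the affine tangent of $h$ at $y_0$, let $g_{n+1}$ be its affine tangent at $u_{n+1}$, and set $\ell_{n+1}:=(1-\eta)\ell_n+\eta g_{n+1}$. Then $\ell_n\le h$ and $\nabla\ell_n=p_n$. Define
$$e_n:=h(y_n)-\ell_n(y_n)\ge0,\qquad R_n(s):=\bigl(\|d_n-b_n/s\|^2+4ce_n\bigr)^{1/2}.$$

**Lemma 4.1** *If $s=s_{n+1}\le1/\sqrt{2cL}$, then $R_{n+1}(s)\le R_n(s)/(1+cs)$.*

*Proof* Put
$$m:=sd_n-b_n,\qquad m^+:=sd_{n+1}-b_{n+1},\qquad a:=s(p_{n+1}-p_n),\qquad\Delta:=y_{n+1}-y_n.$$
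We have $u_{n+1}-y_n=\rho m$ and $y_{n+1}-u_{n+1}=-\rho a$, so $\rho m=\Delta+\rho a$. Moreover, $m^+=N(y_{n+1})-N(y_n)$. Hence
$$\|m^+\|^2\le\|\Delta\|^2=\rho^2\|m\|^2-2\rho\langle a,\Delta\rangle-\rho^2\|a\|^2. \tag{8}$$

By (3), $h(y_{n+1})\le g_{n+1}(y_{n+1})+L\rho^2\|a\|^2/2$. The affine function $g_{n+1}-\ell_n$ has gradient $a/(s\eta)$, and its value at $y_n$ is at most $e_n$. Therefore
$$e_{n+1}\le(1-\eta)(g_{n+1}-\ell_n)(y_{n+1})+\frac{L\rho^2}2\|a\|^2\le(1-\eta)e_n+\frac{1-\eta}{s\eta}\langle a,\Delta\rangle+\frac{L\rho^2}2\|a\|^2 .$$
The choice of $\theta$ gives
$$\frac{1-\eta}\eta=\frac\rho{2cs},\qquad 1-\eta=\frac1{1+2cs+2c^2s^2}\le\rho^2.$$
Multiplying the bound on $e_{n+1}$ by $4cs^2$ and using $2cLs^2\le1$, we find
$$4cs^2e_{n+1}\le\rho^2\,4cs^2e_n+2\rho\langle a,\Delta\rangle+\rho^2\|a\|^2 .$$
Add this to (8) and divide by $s^2$. □

**Lemma 4.2** *For all $n$ and $s>0$,*

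(i) $f(y_n)-f^\star\le R_n(s)^2/(2c)-\|b_n\|^2/(2s)$;

(ii) $\|p_n-\nabla h(y_n)\|\le\sqrt\kappa\,R_n(s)$ *and* $\|b_n/s+\nabla f(y_n)\|\le2\sqrt\kappa\,R_n(s)$;

(iii) $\|b_n\|/s\le G_\star+3\sqrt\kappa\,R_n(s)$.

*Proof* (i) The quadratic $\ell_n+c\|\cdot\|^2/2$ lies below $f$. At $y_n$ it has value $f(y_n)-e_n$ and gradient $-d_n$. Evaluating it at $x^\star$ and using (2), we get
$$\begin{aligned}f^\star&\ge f(y_n)-e_n+\langle b_n/s,y_n-x^\star\rangle+\langle d_n-b_n/s,y_n-x^\star\rangle+\tfrac c2\|y_n-x^\star\|^2\\&\ge f(y_n)-e_n+\frac{\|b_n\|^2}{2s}-\frac{\|d_n-b_n/s\|^2}{2c}.\end{aligned}$$

(ii) Since $h-\ell_n\ge0$, we have $\|\nabla h(y_n)-p_n\|^2\le2Le_n\le\kappa R_n(s)^2$. The second bound follows from $\nabla h(y_n)-p_n=\nabla f(y_n)+d_n$.

(iii) By (ii), it suffices to show that $\|\nabla f(y_n)\|\le G_\star+\sqrt\kappa R_n(s)$. This is clear if $f(y_n)\le f^\star$. Otherwise, let $\xi$ be the last point of the segment from $x^\star$ to $y_n$ at which $f\le f^\star$. Then $f(\xi)=f^\star$ and $\langle\nabla f(\xi),y_n-\xi\rangle\ge0$. By (3) and (i),
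$$\|\nabla f(y_n)-\nabla f(\xi)\|^2\le2L(f(y_n)-f^\star)\le\kappa R_n(s)^2 ,$$
and $\|\nabla f(\xi)\|\le G_\star$. □

*Proof of Theorem 4.1* (i) Let $A_j:=R_{n_{j-1}}(\sigma_j)$. Since $e_0=0$, we have $A_0\le A$. Lemma 4.1 gives $R_{n_j}(\sigma_j)\le\pi_jA_j$. Since $0\le1/\sigma_{j+1}-1/\sigma_j\le1/\sigma_j$, Lemma 4.2(iii) yields
$$A_{j+1}\le R_{n_j}(\sigma_j)+\|b_{n_j}\|/\sigma_j\le G_\star+4\sqrt\kappa\,\pi_jA_j\le G_\star+A_j/2.$$
So $A_j\le A$ for all $j$. Lemma 4.1 then gives $R_n(\sigma_j)\le R$, and Lemma 4.2 gives both bounds.

(ii) Write $n=n_{j-1}+k$ with $0\le k<k_j$. Every subsequence of indices has a further subsequence on which $k\sigma_j\to\infty$ or on which $k\sigma_j$ is bounded. It suffices to prove convergence in these two cases.

In the first case $R\to0$, so (i) and Lemma 2.3(ii) give $y_n\to x^\star$.

For the second case, let $\bar y_j$ be the zero of the strongly monotone Lipschitz operator $I-N+\sigma_j\nabla f$. By (2), $\langle\nabla f(\bar y_j),\bar y_j-x^\star\rangle\le0$. Hence $f(\bar y_j)\le f^\star$ and $\|\bar y_j-N(\bar y_j)\|\le\sigma_jG_\star$, so $\bar y_j\to x^\star$ by Lemma 2.3(ii).

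Within stage $j$, put $Y_n:=\|y_n-\bar y_j\|$ and $Z_n:=\|p_n-\nabla h(\bar y_j)\|$. Since $\bar y_j=\rho(N(\bar y_j)-\sigma_j\nabla h(\bar y_j))$ and $\eta\le4c\sigma_j$, Equation (7) gives
$$Z_{n+1}\le Z_n+4cL\sigma_j(Y_n+\sigma_jZ_n),\qquad Y_{n+1}\le Y_n+\sigma_jZ_{n+1}.$$
Thus, with $C_1$ depending only on $c$ and $L$,
$$Y_n+Z_n\le e^{C_1k\sigma_j}\,(Y_{n_{j-1}}+Z_{n_{j-1}}).$$
We have $R_{n_{j-1}}(\sigma_{j-1})\le A\pi_{j-1}\to0$. Lemmas 4.2 and 2.3(ii) therefore show that $y_{n_{j-1}}\to x^\star$ and $p_{n_{j-1}}\to\nabla h(x^\star)$. So the last factor tends to zero, and $y_n\to x^\star$ in the second case too. Finally, $x_{n+1}=N(y_n)\to x^\star$. □

*Proof of Corollary 4.1* Let $\chi:=1/(c\sigma_j)\ge\sqrt{2\kappa}$. The hypotheses of both parts of Theorem 4.1 hold, and $\chi\le k_j\le3\chi\ln(8\chi)$. Summing over the stages gives
$$n<n_{j+1}\le12\chi\ln(16\chi)\le12\chi\ln(16n),$$
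so $c\sigma_j\le12\ln(16n)/n$. At $n_j$ we have $R\le Ac\sigma_j/8$. The residual is therefore at most $A\sigma_j$, and the excess value is at most $A^2c\sigma_j^2/128$. This proves the two bounds.

By Lemma 4.2(ii), $\|b_{n_j}\|/\sigma_j\to\|\nabla f(x^\star)\|$. If this limit is positive, the negative term in Lemma 4.2(i) has order $\sigma_j$, while the positive term is $O(\sigma_j^2)$. □

### 4.4 Proofs of Theorems 4.2 and 4.3

The proof of Theorem 4.2 uses a resisting oracle [10] and a shift of coordinates, as in the lower bound of [12]. We compose the shift with the projection onto the unit ball and hide a fixed point strictly inside that ball.

*Proof of Theorem 4.2* By scaling, assume $c=G=1$. Put
$$r:=\frac{2(1-Q)}{2+a},\qquad\tau:=\sqrt{2ar}.$$
Then $0<r\le1-Q<1-2a\le1/(1+a)$.

*The mapping.* Given orthonormal vectors $e_1,\dots,e_{n+1}$, let $E:=\{e_{n+1}\}^\perp$ and define
$$S(x):=x+\sum_{k=1}^n\langle x,e_k\rangle(e_{k+1}-e_k)+\tau e_1\quad(x\in E),\qquad p:=\tau\sum_{k=1}^{n+1}(1+a)^{-k}e_k .$$
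The map $S$ is an affine isometry, and direct computation gives
$$\|p\|=r,\qquad\|S(x)\|^2=\|x\|^2+\tau^2,\qquad\langle x,p\rangle=(1+a)\langle S(x),p\rangle-\tau^2. \tag{9}$$
Let $B$ be the closed unit ball. Set $N:=P_B\circ S$ on $E$ and $N(p):=p$, noting that $p\notin E$.

This map is nonexpansive on $E$. To compare $x\in E$ with $p$, write $S(x)=tw$, where $w=N(x)$ and $t\ge1$. Either $t=1$ or $\|w\|=1$. Using (9) and $\langle w,p\rangle\le r$, we find
$$\begin{aligned}\|x-p\|^2-\|w-p\|^2&=t^2-1+\tau^2-2\bigl((1+a)t-1\bigr)\langle w,p\rangle\\&\ge(t-1)\bigl(t+1-2(1+a)r\bigr)\ge0.\end{aligned}$$
By the Kirszbraun–Valentine theorem [16], a nonexpansive map from a subset of $H$ into $H$ extends to a nonexpansive map on $H$. Fix such an extension. Then $\|x^\star\|\le r<1$ and $f^\star\le r^2/2$.

*No point of $E$ is a good answer.* Let $y\in E$. If $\|S(y)\|\le1$, then (9) gives
$$\langle N(y)-y,p\rangle=\tau^2-a\langle S(y),p\rangle\ge ar,$$
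so $\|N(y)-y\|\ge a$. If $\|S(y)\|>1$, then
$$2(f(y)-f^\star)>1-\tau^2-r^2\ge1-2a-r\ge Q-2a.$$

*The output can be forced into $E$.* We may assume that the method makes exactly $n$ queries $\xi_1,\dots,\xi_n$, and we write $\xi_{n+1}$ for its output. When $\xi_k$ is announced, choose a unit vector $e_k$ orthogonal to $\xi_1,\dots,\xi_k$ and $e_1,\dots,e_{k-1}$. This is possible because $\dim H\ge2n+2$. For $k\le n$, return
$$P_B\Bigl(\xi_k+\sum_{i<k}\langle\xi_k,e_i\rangle(e_{i+1}-e_i)+\tau e_1\Bigr).$$
Each $\xi_k$ is orthogonal to every $e_i$ with $i\ge k$. So all the $\xi_k$ lie in $E$, and the answers agree with the mapping $N$ built from $e_1,\dots,e_{n+1}$. □

*Proof of Theorem 4.3* *Lower bound.* With $y_0=0$, the instances in Theorem 4.2 belong to the class, since $G_\star=c\|x^\star\|\le G$ and $\|x^\star\|\le D$. If $n$ evaluations guarantee (6), then for every $a>1/\Lambda$,
$$(1+a)^{-2(n+1)}-2a\le 2/\Lambda .$$
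Letting $a\downarrow1/\Lambda$ gives $2(n+1)\ln(1+1/\Lambda)\ge\ln(\Lambda/4)$. Since $\ln(1+1/\Lambda)\le1/\Lambda$, the lower bound follows.

*Upper bound.* Put
$$t:=\Lambda^{-1/2},\qquad\sigma:=\frac{1-t}{c\Lambda},\qquad\sigma_j:=\max\Bigl\{\frac{2^{-j}}{\sqrt{2cL}},\,\sigma\Bigr\}.$$
The assumption on $\Lambda$ gives $\sigma_0=1/\sqrt{2cL}$. Hence
$$A\le\max\{2G,\ G+(L+2/\sigma_0)D\}\le6LD.$$

Let $J$ be the first index with $\sigma_J=\sigma$. For $j<J$, take the least $k_j$ allowed by Theorem 4.1. Since $\sum_{j<J}1/(c\sigma_j)\le2/(c\sigma)$, these stages take $O(\Lambda\ln(2\kappa))$ iterations in total.

Stop in stage $J$ at the first $k$ with
$$6LD\,(1+c\sigma)^{-k}\le\frac{tG}{3\sqrt\kappa}.$$
Theorem 4.1(i) then gives
$$\|y_n-N(y_n)\|\le(1-t)(1+t)\epsilon\le\epsilon,\qquad f(y_n)-f^\star\le\frac{G\epsilon}{18\kappa}.$$
We have $1/\ln(1+c\sigma)\le1+\Lambda/(1-t)=\Lambda+O(\sqrt\Lambda)$ and $\kappa\le LD/G$. Therefore
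$$k\le1+\bigl(\Lambda+O(\sqrt\Lambda)\bigr)\ln\frac{18LD\sqrt{\kappa\Lambda}}{G}\le\frac\Lambda2\ln\Lambda+O\Bigl(\Lambda\ln\frac{2LD}G\Bigr),$$
with absolute constants. This proves the upper bound. The last assertion follows by inverting $n\sim\frac12\Lambda\ln\Lambda$. □

## 5 Conclusion and Future Work

We extended Iiduka's convergence theorem to unbounded fixed point sets and to fixed point momenta below two sharp thresholds. We also gave a choice of the third term that provably accelerates the method. With tuned steps, it attains the optimal deterministic worst-case accuracy $(1+o(1))\,G\ln n/(2cn)$ for the class in Theorem 4.3.

Several questions remain. We have not decided the equality cases of the two thresholds, or how large $\delta_n^{(1)}$ may be in Theorem 3.1(b). The lower bound does not cover randomized methods, and Theorem 4.3 does not cover $\Lambda<\sqrt{2\kappa}$. It would also be useful to know whether the constant $1/2$ can be attained without fixing the accuracy in advance.

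## References

1. Attouch, H., Cabot, A.: Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math. Program. **184**, 243–287 (2020)
2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2011)
3. Boţ, R.I., Chenchene, E., Hulett, D.A.: Fast diagonal methods for convex optimization over monotone inclusions. arXiv:2612.00366
4. Cortild, D., Peypouquet, J.: Krasnoselskii–Mann iterations: inertia, perturbations and approximation. J. Optim. Theory Appl. (2025), arXiv:2401.16870
5. Diakonikolas, J.: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In: Conference on Learning Theory (2020)
6. Fast diagonal methods for hierarchical variational inequalities. Preprint, arXiv:2612.45819
7. Iiduka, H.: Three-term conjugate gradient method for the convex optimization problem over the fixed point set of a nonexpansive mapping. Appl. Math. Comput. **217**, 6315–6327 (2011)
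8. Iiduka, H.: Acceleration method for convex optimization over the fixed point set of a nonexpansive mapping. Math. Program. **149**, 131–165 (2015)
9. Iiduka, H., Yamada, I.: A use of conjugate gradient direction for the convex optimization problem over the fixed point set of a nonexpansive mapping. SIAM J. Optim. **19**, 1881–1893 (2009)
10. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
11. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
12. Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. In: International Conference on Machine Learning (2022)
13. Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)
14. Samadi, S., Yousefian, F.: Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. arXiv:2307.12511
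15. Suzuki, T.: A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. Proc. Amer. Math. Soc. **135**, 99–106 (2007)
16. Valentine, F.A.: A Lipschitz condition preserving extension for a vector function. Amer. J. Math. **67**, 83–93 (1945)
17. Xu, H.K.: Iterative algorithms for nonlinear operators. J. London Math. Soc. **66**, 240–256 (2002)
18. Yamada, I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. Elsevier (2001)
19. Yamada, I., Ogura, N., Shirakawa, N.: A numerically robust hybrid steepest descent method for the convexly constrained generalized inverse problems. Contemp. Math. **313**, 269–305 (2002)
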